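# Only Threshold Scores Stay Aligned When Downstream Tasks Are Combined

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction rarely serves a single decision. Evaluation alignment fits a proper scoring rule to a downstream loss by transforming the outcome space and rescaling the score. We ask when a score that can be aligned perfectly with each of two tasks can also be aligned with their total loss. For sample-based scores, under continuity and a mild non-degeneracy condition, the answer is complete. This always succeeds if and only if the outcome is univariate and the score integrates one binary loss over thresholds. In particular, threshold-weighted CRPS is the only kernel score with this property. We then measure the failure on bounded outcome spaces. In one dimension, the worst-case error is comparable to the distance from the threshold scores. In higher dimensions, we find it exactly for kernel scores: in the worst case, nothing improves on fitting one task and replacing the others by a constant. Finally, we determine the smallest width of a Lipschitz alignment model that handles all combinations. In the multivariate case, no finite width suffices.

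## 1 Introduction

One demand forecast may inform purchasing, staffing and transport, and its value is then the sum of its values in these tasks. Sums also arise when an evaluation averages over customers or cost regimes.

Shahroudi, Komisarenko and Kull [10] proposed learning a proxy for downstream value. They fix an upstream scoring rule $S$, apply a learned chaining function $\nu$ to both prediction and observation, and rescale the result. They treat $S$ as a hyperparameter, and they name other scores and multivariate regression as possible extensions. We show that this hyperparameter determines whether alignment survives the addition of tasks.

As a toy example, let demand be low, medium or high, and let $S$ be the squared error of the predictive mean. Take two tasks with chaining values $(0,1,3)$ and $(0,2,3)$. For point predictions, the confusions low/medium, medium/high and low/high cost $(1,4,9)$ in the first task and $(4,1,9)$ in the second. The totals are $(5,5,18)$, but an aligned squared error whose first two costs are 5 has third cost 20. With the continuous ranked probability score (CRPS) as $S$, the totals are $(3,3,6)$, which the chaining values $(0,3,6)$ reproduce.

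This raises two questions:

1. For which upstream scores does perfect alignment with separate tasks imply perfect alignment with their sum?
2. For the other scores, how large is the error, and can a wider model remove it?

Earlier work supplies the positive examples. Matheson and Winkler [7] constructed scores by integrating a binary loss over thresholds, and Gneiting and Ranjan [6] developed their weighting. Allen et al. [1] showed that weighting the CRPS is the same as chaining it. They extended chaining to general kernel scores, noting that a weight then determines no canonical chaining function. The closest result to ours is Lemma 2 of [10], which aligns any two threshold scores with a common binary loss and positive weights of unit mass.

Other work forms sums directly, as mixtures of elementary decisions [4], aggregates of transformed scores [8], or prior-weighted utilities [9]. To our knowledge, neither these studies nor the characterizations surveyed in [11] determine when a single transformed score suffices.

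Our contributions are the following:

1. We prove that threshold scores are the only regular scores whose aligned versions are closed under addition. This is a converse to Lemma 2 of [10].
2. We bound the error for combined tasks from both sides, and compute it exactly for multivariate kernel scores.
3. We determine the minimal model width needed for all combined tasks.

Section 2 fixes notation, Section 3 gives the characterization, and Section 4 treats errors and widths. Sections 5 and 6 contain examples and conclusions. The longer proofs are in the Appendix.

## 2 Preliminaries

The outcome space is $\mathcal Y=\mathbb R^d$, except in Section 4.1.

***Sample-based prediction*** means a finitely supported distribution $P=\sum_j p_j\delta_{x_j}$. When $d=1$, we write $P(z)$ for its CDF. The *restriction* of a function $T(P,y)$ to $x\in\mathcal Y^n$ is
$$T_x(p,i)=T\Big(\sum_j p_j\delta_{x_j},\,x_i\Big).$$
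Zero weights are allowed, so the restrictions determine $T$.

***Scoring rules*** are real-valued losses $S(P,y)$. A rule is *proper* if $P\mapsto\mathbb E_{Y\sim Q}S(P,Y)$ is minimized at $P=Q$ for every prediction $Q$, and *strictly proper* if this minimizer is unique. We normalize all rules so that $S(\delta_y,y)=0$. This subtracts a function of $y$, which changes no comparison between predictions and commutes with sums and chaining. Proper rules are then nonnegative. We call a proper rule *regular* if

- each map $x\mapsto S_x(p,i)$ is continuous, and
- $S(\delta_u,v)>0$ whenever $u\ne v$.

The second condition follows from strict propriety.

***Downstream tasks*** are identified with the realized losses of their Bayes actions, which are proper scoring rules [5]. Conversely, each proper rule is a task whose action is the report. Running two tasks side by side adds their rules.

***Alignment classes*** collect the tasks that a score reproduces perfectly. Write $S^\nu(P,y)=S(P\circ\nu^{-1},\nu(y))$. Let $\mathcal G$ be the group of orientation-preserving homeomorphisms of $\mathcal Y$. For $d=1$, these are the increasing bijections used in [10]. Define
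$$\mathcal A(S)=\{aS^\nu:a>0,\ \nu\in\mathcal G\}.$$
The additive constant allowed in [10] vanishes under our normalization. The set $\mathcal C(S)$ of *combined tasks* consists of all nonempty finite sums of members of $\mathcal A(S)$.

***Threshold scores*** are built from a binary loss $k:[0,1]\times\{0,1\}\to\mathbb R$ with $k(0,0)=k(1,1)=0$. For continuous nondecreasing $W$, put
$$M_{k,W}(P,y)=\int k\big(P(z),\mathbf 1\{y\le z\}\big)\,dW(z).$$
We call this a threshold score when $k$ is proper and $W$ is strictly increasing. For $x_1\le\dots\le x_n$,
$$(M_{k,W})_x(p,i)=\sum_{j<n}\big(W(x_{j+1})-W(x_j)\big)\,k\big(p_1+\dots+p_j,\mathbf 1\{i\le j\}\big).\tag{1}$$
Hence $M_{k,W}^\nu=M_{k,W\circ\nu}$ for continuous nondecreasing $\nu$. The choice $k(p,o)=(p-o)^2$ gives threshold-weighted CRPS (twCRPS).

***Kernel scores*** have the form $\mathbb E\gamma(X,y)-\frac12\mathbb E\gamma(X,X')$, with $X,X'\sim P$ independent. The kernel $\gamma$ is symmetric, conditionally negative definite and zero on the diagonal. These scores are proper and convex in $P$. The kernel $\|u-v\|$ gives the strictly proper *energy score* [5].

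***Binary restrictions*** of a univariate score are defined, for $u\le v$, by
$$k_{uv}(p,1)=S(p\delta_u+(1-p)\delta_v,u),\qquad k_{uv}(p,0)=S(p\delta_u+(1-p)\delta_v,v).$$
We call $S$ *additive* if, for all $x_1\le\dots\le x_n$ and all $p,i$,
$$S_x(p,i)=\sum_{j<n}k_{x_jx_{j+1}}\big(p_1+\dots+p_j,\mathbf 1\{i\le j\}\big).\tag{2}$$
Taking weights $(p,0,1-p)$ shows that an additive score satisfies
$$k_{uw}=k_{uv}+k_{vw}\qquad(u\le v\le w).\tag{3}$$

## 3 Alignment with Combined Tasks

Our main theorem answers the first question. It also covers the option of selecting the upstream score from a library after seeing the task.

**Theorem 1.** *For a regular score $S$ on $\mathbb R^d$, the following are equivalent.*

1. *$\mathcal A(S)$ is closed under addition.*
2. *There is a countable set $\mathcal U$ of scoring rules on $\mathbb R^d$ such that every $T\in\mathcal C(S)$ equals $aU^\rho$ for some $U\in\mathcal U$, $a>0$ and continuous $\rho:\mathbb R^d\to\mathbb R^d$.*
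3. *$d=1$ and $S$ is a threshold score.*

The proof is in Appendix A.2. Its idea is to view a ratio of score values as a function of the sample points. The heights of its local maxima form a countable set, and neither chaining nor rescaling changes them. Unless $S$ is a threshold score, we can combine tasks to create a local maximum whose height moves continuously with the mixing weight.

**Corollary 2.** *A regular kernel score has an alignment class closed under addition if and only if it is a univariate twCRPS.*

*Proof.* For a univariate kernel score, direct calculation gives $k_{uv}(p,o)=\gamma(u,v)(p-o)^2$. Apply Theorem 1 and (1). ∎

A worst-case gap cannot replace the counting argument. On an unbounded outcome space, a score can come arbitrarily close to every combined task on every bounded range. In what follows, uniform continuity in $P$ refers to the 1-Wasserstein distance, and $\sigma(s)=\min(\max(s,0),1)$.

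**Proposition 3.** *There is a regular, strictly proper $S$ on $\mathbb R^d$ such that every uniformly continuous task on $[0,1]^d$ is a uniform limit, on that cube, of members of $\mathcal A(S)$.*

*Proof.* We use Birkhoff's device of placing targets at different translates [2]. The prediction–outcome pairs on the cube form a totally bounded space, so the uniformly continuous tasks have a countable dense subset. List it as $T_1,T_2,\dots$, repeating each member infinitely often. Let $E$ be the energy score, and apply $\tanh$ and $\sigma_m(x)=\sigma(x-m)$ coordinatewise. Set
$$S=E^{\tanh}+\sum_{m\ge1}T_m^{\sigma_m}.$$
Only finitely many terms are nonzero on any bounded set. Each term is proper and continuous, and the first is strictly proper.

On $[m,m+1]^d$, all $\sigma_{m'}$ with $m'\ne m$ are constant, so their terms vanish. The term $E^{\tanh}$ tends to zero uniformly on these cubes as $m\to\infty$. Translations therefore give the required approximations. ∎

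## 4 Limits of the Alignment Model

### 4.1 Size of the Misalignment

A positive gap does appear when the outcome space is bounded. Let $\mathcal Y=[0,1]^d$, so that members of $\mathcal G$ map the cube onto itself, and let $\|\cdot\|$ be the supremum norm over $(P,y)$. The worst-case alignment error for an average of $N$ perfectly alignable tasks is
$$\kappa_N(S)=\sup_{\nu_1,\dots,\nu_N\in\mathcal G}\ \inf_{a>0,\ b\in\mathbb R,\ \rho\in\mathcal G}\Big\|aS^\rho+b-\frac1N\sum_{j=1}^NS^{\nu_j}\Big\|.$$
We restore the constant $b$ because it can help an imperfect fit. For $d=1$, let $\Delta(S)=\inf\|S-M-b\|$, taken over threshold scores $M$ and constants $b$. For any $d$, let $\omega(S)=\sup_{P,y,y'}|S(P,y)-S(P,y')|$.

**Theorem 4.** *Let $S$ be regular and uniformly continuous on $[0,1]^d$.*

*(a) If $d=1$ and $S$ is scaled so that $\sup k_{01}=1$, then*
$$\frac{\Delta(S)}{1+2\Delta(S)}\le\liminf_{N\to\infty}\kappa_N(S)\le\sup_N\kappa_N(S)\le2\Delta(S).$$

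*(b) If $d\ge2$, then for every $N$,*
$$\tfrac12\big(1-\tfrac1N\big)\,\omega(S)\le\kappa_N(S)\le\tfrac12\big(1-\tfrac1N\big)\|S\|.$$
*The two bounds coincide when $S$ is convex in $P$, and in particular for kernel scores.*

The proof is in Appendix A.3. The upper bound in (b) comes from fitting the first task and replacing the rest by a constant. For multivariate kernel scores, this strategy is therefore optimal in the worst case. Two tasks already force an error of one quarter of the range of the score.

### 4.2 Wider Architectures

One could enlarge the model by giving the chaining function more outputs. An *operator of width $m$* is any function $U(P,y)$ of predictions and outcomes in $\mathbb R^m$, proper or not. It is *$\alpha$-Hölder* if every map $w\mapsto U_w(p,i)$ is locally Hölder with exponent $\alpha\in(0,1]$, and *Lipschitz* if $\alpha=1$. It *serves* $S$ if every $T\in\mathcal C(S)$ equals $aU^\nu$ for some $a>0$ and some map $\nu:\mathbb R^d\to\mathbb R^m$, which need not be continuous.

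This includes models that add a fixed number of separately chained scores. Their learned coefficients can be stored in constant coordinates of $\nu$.

Define the *rank* of $S$ by
$$r(S)=\begin{cases}\dim\operatorname{span}\{k_{uv}:u<v\}&\text{if }d=1\text{ and }S\text{ is additive},\\ \infty&\text{otherwise.}\end{cases}$$

**Theorem 5.** *Let $S$ be regular on $\mathbb R^d$. If $r(S)$ is finite, it is the smallest width of a Lipschitz operator that serves $S$. If $r(S)=\infty$, no Hölder operator of finite width serves $S$.*

The proof is in Appendix A.4.

## 5 Examples

Table 1 applies Theorems 1 and 5 to several upstream scores.

**Table 1.** Closure under addition and minimal width.

| Upstream score | Closed under addition | Minimal width |
|---|---|---|
| CRPS, twCRPS | yes | 1 |
| Pinball loss | yes | 1 |
| Sum of two regular threshold scores with non-proportional binary losses and non-proportional weights | no | 2 |
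| Squared error; Gaussian and inverse multiquadric kernel scores | no | $\infty$ |
| Any regular score with $d\ge2$ | no | $\infty$ |

The pinball loss at level $q$, which is the newsvendor loss with fixed prices, is the threshold score with $W=\mathrm{id}$ and
$$k(p,o)=q\,\mathbf 1\{p\ge q,\ o=0\}+(1-q)\,\mathbf 1\{p<q,\ o=1\}.$$
The third row follows from (1). The kernels in the fourth row violate $\gamma(0,2)=\gamma(0,1)+\gamma(1,2)$, so they fail (3).

For a numerical bound, take the kernel $|u-v|^\beta$ on $[0,1]$, with $0<\beta\le2$. Every threshold score plus a constant satisfies
$$T(\delta_0,1)+T(\delta_{1/2},\tfrac12)=T(\delta_0,\tfrac12)+T(\delta_{1/2},1).$$
Hence $\Delta(S)\ge|2^{1-\beta}-1|/4$. For squared error, Theorem 4 gives $\liminf_N\kappa_N\ge1/10$.

The obstruction also occurs on finite sets of outcomes. For the energy score with $d\ge2$, the proof of Theorem 5 gives a combined task that no map into $\mathbb R^d$ reproduces on $n=2d+2$ points, because $\binom n2>dn+1$.

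## 6 Conclusion

We have characterized the scores of Matheson and Winkler by a single requirement: the tasks they can be aligned with must be closed under addition. This gives a structural reason for the use of CRPS in evaluation alignment. It also shows that the property has no regular multivariate counterpart, even with a wider Hölder model.

Our results concern sample-based scores, so scores that require a density are outside their scope. The error bounds are worst-case over tasks and instances, and the average error on a particular alignment set may be much smaller. Finding its rate of decay as the width grows is a natural next step.

## Appendix

We use three standard facts.

- A continuous injection $\mathbb R^d\to\mathbb R^d$ is an open map (invariance of domain).
- In a connected manifold of dimension at least two, a compactly supported isotopy can move any finite tuple of distinct points to any other of the same length.
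- A locally $\alpha$-Hölder image of $\mathbb R^s$ has Hausdorff dimension at most $s/\alpha$.

### A.1 Auxiliary Lemmas

Let $S$ be regular on $\mathbb R^d$. A *probe* $\lambda$ of order $n$ is a finite linear combination of evaluations $T_x\mapsto T_x(p,i)$, where $x$ has $n$ points. An example is
$$e_T(u,v)=T(\delta_u,v)+T(\delta_v,u).$$
Let $\overline{\mathcal C}(S)$ be the closure of $\mathcal C(S)$ in the topology of locally uniform convergence of all functions $x\mapsto\lambda(T_x)$. It is a convex cone. Its members are nonnegative, and their probes are continuous in $x$.

For $z_1<\dots<z_n$ and $\tau\in\mathbb R^{n-1}$, define the step map
$$\nu_\tau(s)=z_1+\sum_{j<n}(z_{j+1}-z_j)\,\mathbf 1\{s>\tau_j\}.$$

**Lemma 6.**

*(a) If $d=1$ and the $\tau_j$ are bounded random variables with atomless laws, then $\mathbb E S^{\nu_\tau}\in\overline{\mathcal C}(S)$.*

*(b) If $d=1$, then $M_{k_{uv},W}\in\overline{\mathcal C}(S)$ for all $u<v$ and all continuous nondecreasing $W$.*

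*(c) If $d\ge2$, then for each continuous $g:\mathbb R\to\mathbb R$ there is $T_g\in\overline{\mathcal C}(S)$ with $e_{T_g}(u,v)=\sum_{l=1}^d|g(u^l)-g(v^l)|$. Superscripts denote coordinates.*

*Proof.* (a) For $0<\eta\le1$, the map
$$\nu_{\tau,\eta}(s)=z_1+\eta s+\sum_{j<n}(z_{j+1}-z_j)\,\sigma\big((s-\tau_j)/\eta\big)$$
belongs to $\mathcal G$. Probes of $S^{\nu_{\tau,\eta}}$ are jointly continuous in $(\tau,x)$. Discretizing $\tau$ therefore shows that $\mathbb ES^{\nu_{\tau,\eta}}\in\overline{\mathcal C}(S)$.

Let $x$ range over a compact set. Unless some $\tau_j$ lies in some $[x_i-\eta,x_i]$, we have $\nu_{\tau,\eta}(x_i)=\nu_\tau(x_i)+\eta x_i$ for all $i$. The exceptional probability tends to zero uniformly in $x$, because the CDFs of the $\tau_j$ are uniformly continuous. Probes of $S$ are bounded and uniformly continuous on compact sets, so letting $\eta\to0$ proves the claim.

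(b) With $(z_1,z_2)=(u,v)$, part (a) gives $M_{k_{uv},W}$, where $W$ is the CDF of $\tau_1$. On any compact interval, a general $W$ agrees with a positive multiple of such a CDF plus a constant.

(c) Let $\iota(s)=(s,0,\dots,0)$, and let $\pi_l$ be the $l$-th coordinate projection. The score $S_1=S^\iota$ is regular on $\mathbb R$. For continuous $f$ and $l\ge2$, the map $x\mapsto\iota(f(x^l))+\eta x$ is a shear composed with a dilation, so it lies in $\mathcal G$. Letting $\eta\to0$ gives $S_1^{f\circ\pi_l}\in\overline{\mathcal C}(S)$. Precomposing with a rotation gives the case $l=1$.

Take $f=\phi\circ g$ for increasing bijections $\phi$, and pass to sums and limits. This shows that $T^{g\circ\pi_l}\in\overline{\mathcal C}(S)$ for all $T\in\overline{\mathcal C}(S_1)$. By (b), we can choose $T$ with $e_T(s,t)=|s-t|$. Summing over $l$ gives $T_g$. ∎

**Lemma 7.** *Suppose $d=1$ and $S$ is not additive. There are $\ell\ge3$, points $z_1<\dots<z_\ell$ and a probe $\lambda$ of order $\ell$ such that, for all $x_1<\dots<x_\ell$ and $\tau_1<\dots<\tau_{\ell-1}$,*
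$$\lambda\big((M_{k,W})_x\big)=0\ \text{ for all }k,W,\qquad\lambda\big((S^{\nu_\tau})_x\big)=\mathbf 1\{x_j\le\tau_j<x_{j+1}\text{ for all }j\}.$$

*Proof.* Let $\ell$ be the least $n$ for which (2) fails, say at $(z,p,i)$. Then $\ell\ge3$. For these fixed $p$ and $i$, the difference between the two sides of (2) is a probe $\lambda$. Scale it so that $\lambda(S_z)=1$. It vanishes on every $M_{k,W}$ by (1).

For a nondecreasing tuple with a tie, merging the tied points reduces (2) to a smaller $n$. Thus $\lambda(S_x)=0$ on such tuples, and $z$ has no ties. Finally, $\nu_\tau(x)$ is a nondecreasing $\ell$-tuple with entries among $z_1,\dots,z_\ell$. It equals $z$ on the stated event and has a tie otherwise. ∎

The next lemma uses the classical observation, usually attributed to Sierpiński, that a real function on Euclidean space has only countably many local maximum values. Fix a probe $\lambda$ of order $n$ and two indices $i\ne j$, and put
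$$R_T(x)=\frac{\lambda(T_x)}{e_T(x_i,x_j)}.$$

**Lemma 8.** *Let $T,T'\in\overline{\mathcal C}(S)$, and let $K\subset(\mathbb R^d)^n$ be compact, with $e_T(x_i,x_j)>0$ on $K$. Suppose that*
$$\max_KR_T>\max_{\partial K}R_T,\qquad\max_KR_{T+tT'}\ne\max_KR_T\quad\text{for all }t>0.$$
*Then statement 2 of Theorem 1 fails.*

*Proof.* Choose $t_0>0$ so that the first inequality holds for $T+tT'$ with a uniform margin over $t\in[0,t_0]$. Approximate $T,T'$ by $\tilde T,\tilde T'\in\mathcal C(S)$, and put $T_t=\tilde T+t\tilde T'$. For close enough approximations, $\mu(t)=\max_KR_{T_t}$ is attained in the interior of $K$ for all $t\in[0,t_0]$, and $\mu(0)\ne\mu(t_0)$. Since $\mu$ is continuous, it takes uncountably many values.

Suppose $T_t=aU^\rho$ with $\rho$ continuous. Since $e_{T_t}$ is positive off the diagonal and $e_U$ vanishes on it, $\rho$ is injective and hence open. Moreover,
$$R_{T_t}(x)=R_U(\rho(x_1),\dots,\rho(x_n)).$$
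So $\mu(t)$ is the maximum of $R_U$ over an open set, and therefore over some ball with rational center and radius. Each $U$ accounts for only countably many such values, so no countable $\mathcal U$ accounts for all of them. ∎

### A.2 Proof of Theorem 1

Statement 1 implies statement 2 with $\mathcal U=\{S\}$.

**Sufficiency (3 implies 1).** This is the change of variables behind Lemma 2 of [10]. Let $S=M_{k,W}$, $a_1,a_2>0$ and $\nu_1,\nu_2\in\mathcal G$. Set
$$\rho=W^{-1}\circ\frac{a_1W\circ\nu_1+a_2W\circ\nu_2}{a_1+a_2}.\tag{4}$$
The fraction is continuous, strictly increasing and has the same range as $W$. Thus $\rho\in\mathcal G$, and (1) gives $a_1S^{\nu_1}+a_2S^{\nu_2}=(a_1+a_2)S^\rho$.

**Necessity (2 implies 3).** Assume statement 2. We apply Lemma 8 three times.

**A. The outcome is univariate.** Suppose $d\ge2$. Put $c_j=(3j,\dots,3j)$ for $j=1,\dots,4$, and let $K=\prod_j(c_j+[-1,1]^d)$. Choose a continuous $g$ that satisfies, for $|s|\le1$,
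$$g(3+s)=2-|s|,\quad g(6+s)=-2+|s|,\quad g(9+s)=1+|s|,\quad g(12+s)=-1-|s|.$$
For $T=T_g$ from Lemma 6(c) and $x\in K$,
$$R_T(x):=\frac{e_T(x_1,x_2)}{e_T(x_3,x_4)}=\frac{4d-\|x_1-c_1\|_1-\|x_2-c_2\|_1}{2d+\|x_3-c_3\|_1+\|x_4-c_4\|_1}.$$
This is maximized only at the center of $K$. Let $T'=T_{\tilde g}$ with $\tilde g(s)=\min(s,7)$. Throughout $K$, adding $tT'$ strictly increases the numerator and leaves the denominator unchanged. Lemma 8 gives a contradiction.

**B. All binary restrictions are proportional.** Now $d=1$. Suppose two binary restrictions are not proportional. Rescale them to $k,k'$ with $k(1,0)+k(0,1)=k'(1,0)+k'(0,1)=1$. They are linearly independent, so some probe of order two has $\lambda(k)=1$ and $\lambda(k')=-1$.

Define the 1-Lipschitz function
$$g(s)=\begin{cases}|s|,&s\le1,\\2-s,&1\le s\le3,\\-|s-4|,&s\ge3.\end{cases}$$
The functions $W_\pm(s)=(s\pm g(s))/2$ are nondecreasing, so $T=M_{k,W_+}+M_{k',W_-}$ lies in $\overline{\mathcal C}(S)$ by Lemma 6(b). On $K=[-1,1]\times[3,5]$,
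$$R_T(x):=\frac{\lambda(T_x)}{e_T(x_1,x_2)}=\frac{g(x_2)-g(x_1)}{x_2-x_1}=-\frac{|x_1|+|x_2-4|}{x_2-x_1}.$$
The maximum is zero and is attained only at $(0,4)$. With $T'=M_{k,\mathrm{id}}$, we get $R_{T+tT'}=(R_T+t)/(1+t)$, so Lemma 8 again gives a contradiction.

Hence there is a single proper binary loss $k$ with $k(1,0)+k(0,1)=1$ and $k_{uv}=e_S(u,v)\,k$ for all $u<v$.

**C. The score is additive.** Otherwise, take $\ell,z,\lambda$ from Lemma 7, and let the $\tau_j$ be independent and uniform on $[j+\frac13,j+\frac23]$. Put
$$T'=M_{k,\mathrm{id}},\qquad T=\mathbb ES^{\nu_\tau}+T'.$$
Both lie in $\overline{\mathcal C}(S)$. On the open set $O=\{x_1<\dots<x_\ell\}$, consider $R_T(x)=\lambda(T_x)/e_T(x_1,x_\ell)$. Its denominator is at least $x_\ell-x_1$, and its numerator is
$$q(x)=\Pr(x_j\le\tau_j<x_{j+1}\text{ for all }j).$$
We have $q(1,\dots,\ell)=1$ and $q(x)\le3\min_j(x_{j+1}-x_j)$. Since $\ell\ge3$, the condition $q(x)>0$ forces $x_1\le\frac53$ and $x_\ell\ge\frac73$.

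Let $c=\frac12R_T(1,\dots,\ell)>0$ and $K=\{x\in O:R_T(x)\ge c\}$. On $K$, the preceding bounds give $\frac23\le x_\ell-x_1\le1/c$ and $x_1<2<x_\ell$, and every gap $x_{j+1}-x_j$ is at least $2c/9$. Thus $K$ is a compact subset of $O$. We have $R_T=c$ on $\partial K$, while $\max_KR_T\ge2c$.

Adding $tT'$ preserves the positive numerator and strictly increases the denominator throughout $K$, so it lowers the maximum. Lemma 8 gives a contradiction.

**D. The score is a threshold score.** By B and (3), $e_S(u,w)=e_S(u,v)+e_S(v,w)$ for $u\le v\le w$. So $e_S(u,v)=W(v)-W(u)$ for $u\le v$ and some function $W$, which is continuous and strictly increasing by regularity. Comparing (2) with (1) gives $S=M_{k,W}$. ∎

### A.3 Proof of Theorem 4

**A. Upper bound for $d=1$.** Suppose $\|S-M-b\|\le\epsilon$ for a threshold score $M$. As in (4), $\frac1N\sum_jM^{\nu_j}=M^\rho$ for some $\rho\in\mathcal G$. Both $S^\rho$ and $\frac1N\sum_jS^{\nu_j}$ are within $\epsilon$ of $M^\rho+b$, so $\kappa_N\le2\epsilon$.

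**B. Lower bound for $d=1$.** Let $k=k_{01}$ and $M=M_{k,\mathrm{id}}$. Define
$$I_j=\big[\tfrac{j-1}N,\tfrac jN\big],\qquad\nu_j(s)=\sigma(Ns-j+1),\qquad T_N=\frac1N\sum_jS^{\nu_j}.$$
Each $\nu_j$ is a uniform limit of members of $\mathcal G$. By uniform continuity, the optimal alignment error for $T_N$ is at most $\kappa_N$.

We claim that $\|T_N-M\|\to0$. Given $(P,y)$, at most $2+2\sqrt N$ indices have $y\in I_j$ or $P(I_j)>N^{-1/2}$. For any other $j$ and any $z\in I_j$, the maps $\nu_j$ and $s\mapsto\mathbf 1\{s>z\}$ agree at $y$, and they agree outside a set of $P$-mass at most $N^{-1/2}$. With $\varphi$ a modulus of continuity of $S$, this gives
$$\big|S^{\nu_j}(P,y)-k(P(z),\mathbf 1\{y\le z\})\big|\le\varphi(N^{-1/2}).$$
Integrating over $z\in I_j$ and summing over $j$ yields
$$\|T_N-M\|\le\varphi(N^{-1/2})+\frac{2+2\sqrt N}{N}\,\|S\|\longrightarrow0.$$

It remains to bound the alignment error for $M$. Suppose $\|aS^\rho+b-M\|\le\epsilon$. If $\epsilon\ge\frac12$, then $\epsilon\ge\Delta(S)/(1+2\Delta(S))$ holds trivially, so assume $\epsilon<\frac12$. Since $\rho$ fixes $0$ and $1$, we have $|(a-1)k+b|\le\epsilon$. As $k$ has infimum $0$ and supremum $1$, it follows that $a\ge1-2\epsilon$. Hence
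$$\Delta(S)\le\big\|S-a^{-1}(M^{\rho^{-1}}-b)\big\|\le\frac{\epsilon}{1-2\epsilon},$$
which rearranges to $\epsilon\ge\Delta(S)/(1+2\Delta(S))$.

**C. Upper bound and equality for $d\ge2$.** Take $a=1/N$, $\rho=\nu_1$ and $b=\frac12(1-\frac1N)\|S\|$, and use $0\le S\le\|S\|$. If $S$ is convex in $P$, then $\|S\|=\sup_{u,y}S(\delta_u,y)$. Since $S(\delta_u,u)=0$, this gives $\omega(S)=\|S\|$.

**D. Lower bound for $d\ge2$.** We construct an average with more pronounced peaks than any aligned score can have. That such peaks survive uniform approximation is familiar from persistent homology [3]; we argue directly.

Fix $P$ and $\eta>0$. Let $f=S(P,\cdot)$ have minimum $f_-$ and maximum $f_+$. Let $V$ be the open cube with the support of $P$ removed; it is connected. Choose $L$ closed balls $B_i$, with centers $c_i$ and a common radius $r$, whose doubles are disjoint and lie in $V$. On the unit sphere, choose disjoint open caps $H_1,\dots,H_N$ with centers $\theta_1,\dots,\theta_N$.

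For each $j$, there is $\nu_j\in\mathcal G$ that fixes the support of $P$ pointwise and satisfies, for every $i$,
$$f(\nu_j(c_i))>f_+-\eta,\qquad f\circ\nu_j<f_-+\eta\ \text{ on }\ A_{ij}=\{c_i+r\theta:\|\theta\|=1,\ \theta\notin H_j\}.$$
To construct it, note that $A_{ij}$ is a compact subset of
$$O_{ij}=\{c_i+s\theta:\ r/2<s<3r/2,\ \|\theta\|=1,\ \theta\ne\theta_j\},$$
which is homeomorphic to $\mathbb R^d$. Pick $o_i\in O_{ij}$. A compactly supported isotopy of $V$ provides $\psi\in\mathcal G$ with $f(\psi(c_i))>f_+-\eta$ and $f(\psi(o_i))<f_-+\eta$ for all $i$. In a chart of $O_{ij}$, a compactly supported radial contraction sends $A_{ij}$ into a neighborhood of $o_i$ on which $f\circ\psi<f_-+\eta$. These contractions have disjoint supports and fix all centers. Let $\nu_j$ apply them and then apply $\psi$.

Put $T=\frac1N\sum_jS^{\nu_j}$. Each $y\in\partial B_i$ lies in $A_{ij}$ for at least $N-1$ values of $j$. Therefore
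$$T(P,c_i)-T(P,y)>\big(1-\tfrac1N\big)(f_+-f_-)-2\eta.\tag{5}$$

Suppose $\|aS^\rho+b-T\|\le\epsilon$, where $2\epsilon\le(1-\frac1N)(f_+-f_-)-3\eta$. Since $\rho$ is onto, comparing ranges gives $a\|S\|\le\|S\|+2\epsilon$, so $a\le2$. By (5), the function $F=S(P\circ\rho^{-1},\cdot)$ satisfies
$$F(\rho(c_i))-F(w)>\eta/2\qquad\text{for all }w\in\rho(\partial B_i).$$
By uniform continuity, there is $r_0>0$, depending only on $S$ and $\eta$, such that the $r_0$-ball around $\rho(c_i)$ in the cube misses $\rho(\partial B_i)$. This ball is connected, so it lies in $\rho(B_i)$. The $L$ points $\rho(c_i)$ are therefore $r_0$-separated, which is impossible once $L$ is large.

Thus $2\kappa_N\ge(1-\frac1N)(f_+-f_-)-3\eta$. Let $\eta\to0$ and take the supremum over $P$. ∎

### A.4 Proof of Theorem 5

**Sufficiency.** Let $r=r(S)<\infty$. Choose points $(p_s,o_s)$, $s=1,\dots,r$, whose evaluations are coordinates on the span of the $k_{uv}$, and let $k_1,\dots,k_r$ be the dual basis. By (3), $k_{uv}(p_s,o_s)=W_s(v)-W_s(u)$ for some functions $W_s$. These are continuous, and they are nondecreasing because $S\ge0$. Equations (1) and (2) give $S=\sum_sM_{k_s,W_s}$.

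Consequently, every combined task has the form
$$\sum_ja_jS^{\nu_j}=\sum_sM_{k_s,V_s},\qquad V_s=\sum_ja_j\,W_s\circ\nu_j.$$
This equals $U^\nu$ for $\nu=(V_1,\dots,V_r)$ and $U=\sum_sM_{k_s,\mathrm{id}}^{\pi_s}$. For fixed weights, moving one coordinate of one sample point by $\epsilon$ changes a bounded integrand on an interval of length $\epsilon$. So $U$ is Lipschitz.

**Necessity.** Let an $\alpha$-Hölder operator $U$ of width $m$ serve $S$. Fix $x\in\mathcal Y^n$ and a vector $\Lambda$ of $D$ probes. Suppose that the vectors $\Lambda(T_x)$, for $T\in\overline{\mathcal C}(S)$, span $\mathbb R^D$.

Subspaces of $\mathbb R^D$ are closed, so the vectors with $T\in\mathcal C(S)$ also span. They form a convex cone, which therefore has nonempty interior. This cone lies in the image of the locally $\alpha$-Hölder map $(a,w)\mapsto a\Lambda(U_w)$ on $\mathbb R^{1+mn}$. Hence
$$mn+1\ge\alpha D.\tag{6}$$

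**A. Multivariate scores.** Take $x_j=(j,\dots,j)$ and the $\binom n2$ probes $e_T(x_i,x_j)$. For $A\subset\{1,\dots,n\}$, apply Lemma 6(c) with $g(j)=\mathbf 1\{j\in A\}$. This gives the vector $d\,\chi_A$, where $\chi_A$ indicates the pairs separated by $A$. Since $\chi_{\{i\}}+\chi_{\{j\}}-\chi_{\{i,j\}}$ is twice the unit vector of the pair $\{i,j\}$, these vectors span. Thus (6) holds with $D=\binom n2$, which is false for large $n$.

**B. Univariate scores that are not additive.** Take $x=(1,\dots,n)$, and take $\ell,z,\lambda$ from Lemma 7. For $J=\{j_1<\dots<j_{\ell-1}\}\subset\{1,\dots,n-1\}$, let $T^J=\mathbb ES^{\nu_\tau}$ with $\tau_s$ uniform on $(j_s,j_s+1)$. Let $\lambda^J$ apply $\lambda$ to the points $(1,j_1+1,\dots,j_{\ell-1}+1)$. With $j_0=0$,
$$\lambda^J(T^{J'}_x)=\mathbf 1\{j_{s-1}<j'_s\le j_s\text{ for all }s\}.$$
In lexicographic order, this matrix is triangular with unit diagonal. Thus (6) holds with $D=\binom{n-1}{\ell-1}$. Since $\ell\ge3$, this is false for large $n$.

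**C. Additive scores.** Take linearly independent binary restrictions $k_1,\dots,k_r$ and $x=(1,\dots,n)$. For $s\le r$ and $j<n$, Lemma 6(b) gives a member of $\overline{\mathcal C}(S)$ with restriction
$$(p,i)\mapsto k_s\big(p_1+\dots+p_j,\mathbf 1\{i\le j\}\big).$$
When the prediction and the outcome are confined to $\{j,j+1\}$, the functions belonging to other values of $j$ vanish. These $r(n-1)$ functions are therefore linearly independent, and (6) holds with $D=r(n-1)$. Letting $n\to\infty$ gives $m\ge\alpha r$.

For finite rank and $\alpha=1$, this is $m\ge r(S)$. For infinite rank, $r$ is arbitrary, so no finite $m$ is possible. ∎
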